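# Beating Factor 2 for the Generalized Steiner Network Problem with Bounded Cost Ratio and No Steiner Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time factor $2-\varepsilon/M$ approximation algorithm for the generalized Steiner network problem when every vertex has a positive requirement and the edge costs are positive and within a ratio $M$ of one another. Here $\varepsilon>0$ is a small absolute constant, and the requirements are otherwise arbitrary. A second result allows Steiner vertices, arbitrary positive costs, and any weakly supermodular requirement function with a separation oracle. If the terminals have average requirement at least two, we find a solution that costs less than twice the LP optimum by a constant times the product of their total requirement and the cheapest edge cost. This saving is optimal up to the constant. We do not obtain a constant factor below 2 for unrestricted instances.

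## 1. Introduction

Let $G=(V,E)$ be a loopless undirected multigraph on $n$ vertices with rational edge costs $c_e$, and let $f:2^V\to\mathbb Z$. We look for a cheapest edge set that contains at least $f(S)$ edges of every cut $\delta(S)$. Its cost is denoted by OPT. The linear relaxation, whose value is denoted by LP, is

$$\min\ c(x)=\sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$x(\delta(S))\ge f(S)\quad(S\subseteq V),\qquad 0\le x_e\le 1\quad(e\in E).$$

As in Jain's paper [12], a separation oracle for (1) is given, and $f$ is *weakly supermodular*. This means that $f(V)=0$ and, for all $A,B\subseteq V$,

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$

The main example is the *generalized Steiner network problem*, which asks for $r_{uv}$ edge-disjoint paths between each pair $u,v$. There $f(S)=\max_{u\in S,\,v\notin S}r_{uv}$. A pair with $r_{uv}>0$ is a *demand*, and a vertex that lies in no demand is a *Steiner vertex*.

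Jain's iterative rounding algorithm finds a solution of cost at most $2\,\mathrm{LP}$. Smaller factors are known for special requirements. These include Steiner forest [2, 9], connectivity augmentation [15], and large uniform spanning connectivity when edges may be duplicated [10]. Two lines of work are closest to this paper.

* For unit costs, Gabow, Goemans, Tardos and Williamson [7] used the sparsity of basic solutions to get the factor $1+2/k$ for $k$-edge-connected spanning subgraphs. Gabow and Gallagher [6] improved this to $1+21/(11k)$. Their bound extends to Steiner networks with unit costs and average vertex requirement $k$, and it is below 2 when $k>21/11$.
* For positive costs within a ratio $M$, Hommelsheim and Kollenberg [11] recently obtained the factor $2-1/(5M+3)$ in the case where $r_{uv}=2$ for all pairs.

We treat nonuniform costs and nonuniform requirements together. Assume that the smallest cost $c_{\min}$ is positive, and let $M=c_{\max}/c_{\min}$.

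Our first result (Theorem 5.4) covers **every generalized Steiner network instance without Steiner vertices**. If $F^*$ is an optimal solution, we find a solution of cost at most

$$2\,\mathrm{OPT}-\varepsilon\,c_{\min}|F^*|\ \le\ (2-\varepsilon/M)\,\mathrm{OPT},\qquad \varepsilon=2\cdot10^{-12}.$$

To our knowledge, no constant below 2 was known for this class with arbitrary requirements, even for unit costs. The integrality gap of (1) on this class is 2.

Our second result (Theorem 3.2 and Corollary 3.3) covers **every weakly supermodular function, with any number of Steiner vertices, provided that the terminals have average requirement at least two**. If $T$ is the set of terminals, we find a solution of cost at most

$$2\,\mathrm{LP}-\frac{c_{\min}}{400000}\sum_{v\in T}f(\{v\}).$$

This is $(2-\Omega(1/M))\,\mathrm{LP}$ if, in addition, every edge meets a terminal or a constant fraction of the vertices are terminals. The order $1/M$ cannot be improved. We have not optimized the constants, and those of [6, 11] are better in the cases that they cover.

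We start from the same alternative as Hommelsheim and Kollenberg. Either a basic solution has many edges well above one half, which already gives a saving, or many of its edges are close to one half. In the second case they use a rounding theorem specific to 2-edge-connectivity.

We use an argument that works for every $f$. The edges close to one half span many cycles, and rounding them up costs almost nothing beyond the budget of factor 2. The capacity gained in this way lets us lower some other edges without decreasing any cut. We choose those edges by restricted invertibility [14], applied at a suitable cost scale.

Without Steiner vertices, this approach fails only when the optimum has many small tree components. We handle those by a separate argument based on the dual of (1).

## 2. Preliminaries

We scale the costs so that $c_{\min}=1$. We assume that (1) is feasible, so that $f(\emptyset)\le0$, and that $f$ is positive somewhere.

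**Definition 2.1.** A set $T\subseteq V$ is a *terminal set* if $f(S)$ depends only on $S\cap T$. We write $t=|T|$ and

$$D(x)=\sum_{v\in T}x(\delta(v)).$$

The set $V$ is always a terminal set. In the generalized Steiner network problem, so is the set of all ends of demands. If $f(S)>0$, then both $S$ and $V-S$ contain a terminal. In particular, $t\ge2$.

For an edge set $A$, let $V(A)$ be the set of its ends and let $\delta_A(S)=\delta(S)\cap A$. We use two results of Jain.

**Theorem 2.2.** ([12, Theorem 3.4 and Lemma 4.3])

1. *For any nonnegative costs, an integral solution of cost at most twice the optimum of* (1) *can be found in polynomial time.*
2. *Let $x$ be a basic feasible solution of* (1) *and let $A=\{e:0<x_e<1\}$. There is a laminar family of $|A|$ sets $S$ with $f(S)>0$ such that the incidence vectors of the sets $\delta_A(S)$ are linearly independent.*

Part 2 is Jain's lemma applied to the residual problem in which the edges with $x_e=1$ have been fixed.

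For $y\in[0,1]^E$, put

$$\hat c(y)=\sum_{e\in E}c_e\min\{1,2y_e\}.$$

The following observation also appears in [11].

**Lemma 2.3.** *Given a feasible solution $y$ of* (1)*, an integral solution of cost at most $\hat c(y)$ can be found in polynomial time.*

**Proof.** Give cost zero to the edges with $y_e\ge\frac12$ and apply Theorem 2.2(1). The other edges of the output cost at most $2\sum_{e:\,y_e<1/2}c_ey_e$. ∎

The next lemma is the usual bound on a laminar family, with the terminals counted separately.

**Lemma 2.4.** *If the set $A$ of fractional edges of a basic feasible solution is nonempty, then $|A|\le|V(A)|+t-3$.*

**Proof.** Add $V$ to the family of Theorem 2.2(2) and form the inclusion tree, which has $|A|+1$ nodes. Say that a vertex is *held* by the smallest node containing it.

A node of degree one holds an entire side of one of the cuts. So it holds a terminal and a vertex of $V(A)$. A node of degree two also holds a vertex of $V(A)$, since otherwise two of the sets $\delta_A(S)$ would be equal. Thus at most $|V(A)|$ nodes have degree at most two. The tree has at most $t$ leaves, so at most $t-2$ nodes have larger degree. ∎

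## 3. An algorithm that saves on the factor 2

Call a feasible solution *minimal* if no other feasible solution is coordinatewise at most it. Throughout the paper, $\eta=10^{-5}$.

**Theorem 3.1.** *Let $T$ be a terminal set and let $x$ be a minimal basic feasible solution of* (1)*. In polynomial time one can find a feasible solution $y$ such that the saving $s=2c(x)-\hat c(y)$ satisfies the following.*

1. *$s\ge\max\{0,\ (D(x)-2t+3)/2\}$.*
2. *If $D(x)\ge2t-2-2\eta t$, then $s\ge\eta t$.*

The proof is in Section 4. Here we derive the algorithm from it.

The theorem is useful when $D(x)$ is large. We therefore discount the edges at terminals before solving the LP, in the manner of the local ratio method [4].

**Algorithm** *Raise and Lower*

1. Put $c'_e=c_e-\frac18|e\cap T|$, and find a basic solution $x$ of (1) that is optimal for $c'$.
2. Find $y$ by Theorem 3.1, using the original costs.
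3. Round $y$ by Lemma 2.3.

**Theorem 3.2.** *Let $f$ be weakly supermodular, let a separation oracle and a terminal set $T$ be given, and let all costs be positive. Algorithm* Raise and Lower *finds in polynomial time an integral solution $F$ such that, for every feasible solution $x^*$ of* (1)*,*

$$c(F)\le2c(x^*)-\frac{c_{\min}}4\big(D(x^*)-2t+2+2\eta t\big).\tag{2}$$

*In particular, if $D(x^*)\ge2t-2$, then*

$$c(F)\le2c(x^*)-\frac\eta4\,c_{\min}D(x^*).\tag{3}$$

**Proof.** Recall that $c_{\min}=1$. All the costs $c'_e$ are positive, so $x$ is minimal. Write $D=D(x)$ and $D^*=D(x^*)$. Since $c'(x)\le c'(x^*)$, we have $c(x)\le c(x^*)-(D^*-D)/8$. Hence

$$c(F)\le\hat c(y)\le 2c(x^*)-\frac{D^*-D}4-s.$$

If $D<2t-2-2\eta t$, then (2) follows from $s\ge0$. Otherwise we average the two bounds of Theorem 3.1 to get

$$s\ge\frac{D-2t+3}4+\frac{\eta t}2,$$

and (2) follows again.

If $D^*\ge2t-2$, the expression in parentheses in (2) is at least $\eta(D^*-2t+2)+2\eta t\ge\eta D^*$. This proves (3). ∎

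**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $\sum_{v\in T}f(\{v\})\ge2t$. In polynomial time one can find an integral solution whose cost is at most each of the following:*

1. *$2\,\mathrm{LP}-\frac\eta4c_{\min}\sum_{v\in T}f(\{v\})$;*
2. *$\big(2-\frac{\eta}{4M}\big)\mathrm{LP}$, if every edge has an end in $T$;*
3. *$\big(2-\frac{\eta t}{2Mn}\big)\mathrm{LP}$.*

**Proof.** Run the algorithm with terminal set $T$ and with terminal set $V$, and keep the cheaper output. Let $x^*$ be optimal for (1). With respect to $T$ we have $D(x^*)\ge\sum_{v\in T}f(\{v\})\ge2t$, so (3) gives part 1. If every edge meets $T$, then $D(x^*)\ge x^*(E)\ge\mathrm{LP}/M$, which gives part 2.

For part 3, suppose first that $x^*(E)\ge n$. Then (3), applied with terminal set $V$, saves at least $\eta x^*(E)/2\ge\eta\,\mathrm{LP}/(2M)$. If $x^*(E)<n$, then $\mathrm{LP}\le Mn$, and part 1 saves at least $\eta t/2$. ∎

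## 4. Proof of Theorem 3.1

We first prove two lemmas about an arbitrary loopless multigraph. Orient its edges in any way. For an edge set $Y$, let $P_Y$ be the orthogonal projection onto the space of circulations supported on $Y$. For $e\in Y$, put

$$p_Y(e)=\|P_Y\mathbf 1_e\|^2.$$

This number lies in $[0,1]$ and does not decrease when $Y$ grows. It equals one minus the effective resistance of $e$ in $Y$. By Kirchhoff's theorem [13, Chapter 4], it is therefore the fraction of the maximal forests of $Y$ that avoid $e$.

The *cyclomatic number* of $Y$ is the number of its edges outside a maximal forest. The first lemma uses a telescoping product of the kind used to bound online leverage scores in [5].

**Lemma 4.1.** *Let $Z=\{e_1,\dots,e_m\}$ have cyclomatic number $\beta\ge1$, and let $Z_i=\{e_1,\dots,e_i\}$. Then*

$$\sum_{i=1}^m p_{Z_i}(e_i)\ge\frac{\beta^2}{3m}.$$

**Proof.** Let $N_i$ be the number of maximal forests of $Z_i$, with $N_0=1$. For exactly $\beta$ indices $i$, the edge $e_i$ lies on a cycle of $Z_i$. For such an index, the maximal forests of $Z_i$ that avoid $e_i$ are the maximal forests of $Z_{i-1}$, so $p_{Z_i}(e_i)=N_{i-1}/N_i$. For every other index, $N_i=N_{i-1}$.

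The product of these $\beta$ terms is therefore $1/N_m$. Since $N_m\le\binom m\beta\le(3m/\beta)^\beta$, the lemma follows from the inequality of arithmetic and geometric means. ∎

We need the following form of the restricted invertibility theorem of Spielman and Srivastava. It is [14, Theorem 2] with the standard basis and parameter $\frac12$.

**Theorem 4.2.** ([14]) *Let $Q$ be a real matrix with $b$ columns, operator norm at most 1, and squared Frobenius norm $\pi$. In deterministic polynomial time one can find a set $R$ of at least $\lfloor\pi/4\rfloor$ columns such that $\|Qa\|^2\ge\frac{\pi}{4b}\|a\|^2$ for every vector $a$ supported on $R$.*

We use it to find an edge set that does not dominate any cut. Spectral certificates of this kind are familiar from work on thin trees; see [3].

**Lemma 4.3.** *Let $B\subseteq Y$ and suppose that $\pi=\sum_{e\in B}p_Y(e)>0$. Put $\kappa=\pi/(4|B|)$. In polynomial time one can find $R\subseteq B$ with $|R|\ge\pi/8$ such that*

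$$|\delta_{Y-R}(S)|\ge\kappa\,|\delta_R(S)|\qquad\text{for every vertex set }S.$$

**Proof.** If $\pi\ge4$, apply Theorem 4.2 to the columns of $P_Y$ indexed by $B$. If $\pi<4$, let $R$ consist of one edge of $B$ with $p_Y(e)\ge\pi/|B|$. In both cases $|R|\ge\pi/8$, and $\|P_Ya\|^2\ge\kappa\|a\|^2$ for all $a$ supported on $R$.

Let $u$ be the signed incidence vector of $\delta_Y(S)$. Write $u=u_R+u_{Y-R}$ according to the supports. Since $u$ is orthogonal to every circulation on $Y$, we have $P_Yu_R=-P_Yu_{Y-R}$. Therefore

$$\kappa\|u_R\|^2\le\|P_Yu_R\|^2=\|P_Yu_{Y-R}\|^2\le\|u_{Y-R}\|^2,$$

which is the claimed inequality. ∎

Now let $x$ be a minimal basic feasible solution. Write $D=D(x)$ and $a^+=\max\{a,0\}$. Delete the edges with $x_e=0$. From here on, degrees refer to the remaining graph.

**Removing nonterminals of small degree.** Moving a nonterminal across a cut does not change the requirement of the cut. Together with minimality, this has three consequences.

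* No nonterminal has degree one. Its edge could be deleted, because moving the vertex removes that edge from any cut that contains it.
* At a nonterminal $v$ of degree two, the two edges $e,e'$ have the same value. Suppose that $x_e>x_{e'}$, and lower $x_e$ to $x_{e'}$. The new value of a cut containing $e$ is at least the old value of the cut obtained by moving $v$. So the new vector is feasible, a contradiction.
* There is no cycle on which all vertices, with at most one exception, are nonterminals of degree two. These vertices could be moved so that the whole cycle lies on one side of any given cut. So the cycle could be deleted.

Replace each maximal path whose inner vertices are nonterminals of degree two by a single edge. Give this edge the common value and the total cost of the path. Discard the isolated nonterminals. We obtain a loopless multigraph $G'=(V',E')$ with $T\subseteq V'$. All its costs are at least 1, and all its nonterminals have degree at least three.

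The vector $x$ satisfies the cut requirements in $G'$, since we may place the inner vertices of each path on the side of one of its ends. Conversely, a feasible vector on $G'$ gives a feasible vector on $G$ with the same value of $\hat c$, by copying each value along its path. The quantities $c(x)$ and $D$ are unchanged. So we may work in $G'$.

**Counting.** Let $d(v)$ be the degree of $v$ in $G'$, and put $d(T)=\sum_{v\in T}d(v)$. Define the nonnegative quantities

$$U=\sum_{e\in E'}(2x_e-1)^+,\qquad \Delta=\sum_{v\in T}\ \sum_{e\in\delta(v)}(1-2x_e)^+,\qquad X=\sum_{v\in V'-T}(d(v)-2).$$

At most $U$ edges have value 1. For the set $A$ of fractional edges, replacing paths by edges did not change $|A|-|V(A)|$. Lemma 2.4 therefore gives $|E'|-|V'|\le U+t-3$. This also holds when $A$ is empty, because $|V'|\ge t\ge2$. Summing degrees, we get

$$d(T)+X=2(|E'|-|V'|)+2t\le4t-6+2U.$$

Summing $2x_e=1+(2x_e-1)^+-(1-2x_e)^+$ over all ends of edges at terminals gives

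$$2D\le d(T)+2U-\Delta.\tag{4}$$

Together, these two inequalities yield

$$0\le\Delta+X\le4t-6+4U-2D.\tag{5}$$

Since all costs are at least 1, we have $\hat c(x)\le2c(x)-U$. By (5), $U\ge(D-2t+3)/2$. Thus $y=x$ satisfies part 1 of the theorem, and it satisfies part 2 if $U\ge\eta t$.

It remains to consider the case

$$U<\eta t,\qquad D\ge2t-2-2\eta t.$$

Here we find a vector with saving at least $\eta t$. Since $\eta t>U$, that vector satisfies both parts.

**Many edges are close to one half.** In this case (4) and (5) give

$$d(T)\ge4t-4-6\eta t,\qquad \Delta+X\le8\eta t-2.$$

Let $Z$ be the set of edges of $G'$ that have both ends in $T$ and satisfy $\frac14\le x_e\le\frac34$. Let $m=|Z|$.

The degrees of the nonterminals sum to at most $3X$. So at least $(d(T)-3X)/2$ edges have both ends in $T$. At most $\Delta$ of these have value below $\frac14$, and at most $2U$ have value above $\frac34$. Hence

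$$m\ \ge\ 2t-2-5\eta t-\tfrac32(X+\Delta)\ \ge\ 2t-17\eta t\ \ge\ 1.99\,t.$$

The cyclomatic number of $Z$ is therefore at least $m-t\ge0.49\,m$. Also, every edge of $Z$ is counted twice in $\Delta$, so

$$\sum_{e\in Z}(1-2x_e)^+\le4\eta t.\tag{6}$$

**Raising and lowering.** For $j\ge0$, put

$$B_j=\{e\in Z:2^j\le c_e<2^{j+1}\},\qquad Y_j=B_0\cup\dots\cup B_j,\qquad \pi_j=\sum_{e\in B_j}p_{Y_j}(e).$$

Order $Z$ by nondecreasing cost. If $e_i\in B_j$, then $Z_i\subseteq Y_j$. So Lemma 4.1 gives

$$\sum_j\pi_j\ge\frac{(0.49\,m)^2}{3m}\ge\frac m{13}.\tag{7}$$

Let $J=\{j:\pi_j>0\}$. For $j\in J$, apply Lemma 4.3 to $B_j\subseteq Y_j$, obtaining $R_j$ and $\kappa_j=\pi_j/(4|B_j|)\le\frac14$. Define

$$y^j_e=\begin{cases}1&e\in Y_j-R_j,\\ x_e-\kappa_j/4&e\in R_j,\\ x_e&\text{otherwise.}\end{cases}$$

All these values lie in $[0,1]$. A cut $\delta(S)$ gains at least $\frac14|\delta_{Y_j-R_j}(S)|$ and loses $\frac14\kappa_j|\delta_{R_j}(S)|$. By Lemma 4.3, its value does not decrease. Hence $y^j$ is feasible.

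Since $c(R_j)\ge2^j\pi_j/8$, the saving $s_j=2c(x)-\hat c(y^j)$ satisfies

$$s_j\ \ge\ \frac{\kappa_j}2c(R_j)-\sum_{e\in Y_j}c_e(1-2x_e)^+\ \ge\ \frac{2^j\pi_j^2}{64|B_j|}-\sum_{e\in Y_j}c_e(1-2x_e)^+.$$

We add these inequalities with weights $2^{-j}$. For $e\in B_i$ we have $c_e\sum_{j\ge i}2^{-j}\le4$. By the Cauchy–Schwarz inequality, (6) and (7),

$$\sum_{j\in J}2^{-j}s_j\ \ge\ \frac{(\sum_j\pi_j)^2}{64m}-16\eta t\ \ge\ \frac{1.99\,t}{64\cdot169}-16\eta t\ \ge\ 2\eta t.$$

The weights sum to at most 2, so some $s_j$ is at least $\eta t$. There are at most $m$ candidates $y^j$, and we take the best one. This proves Theorem 3.1. ∎

## 5. Networks without Steiner vertices

In this section $f$ comes from requirements $r_{uv}$, and every vertex lies in a demand. Fix an optimal solution $F^*$.

Theorem 3.2 gives a saving unless $F^*$ has substantially fewer than $n$ edges. In that case many components of $(V,F^*)$ are small trees. We exploit them by buying small trees that serve their own demands completely. This is modeled on the autarkic pairs and triples used for Steiner forest in [2, 9]. The argument that removes an edge of the optimum when it is the only one crossing a dual set goes back to [1].

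The dual of (1) has a variable $\lambda_S\ge0$ for each set with $f(S)\ge1$ and a variable $\mu_e\ge0$ for each edge. With $\ell_e=\sum_{S:\,e\in\delta(S)}\lambda_S$, it reads

$$\max\ \sum_Sf(S)\lambda_S-\sum_e\mu_e\qquad\text{subject to}\qquad \ell_e-\mu_e\le c_e\quad(e\in E).$$

Take an optimal dual solution with polynomially many positive variables. Suppose that $f(S)=1$, that $e\in\delta(S)$, and that both $\lambda_S$ and $\mu_e$ are positive. Subtracting the smaller of the two from both preserves feasibility and the objective value, and makes one more variable zero. So we may assume that

$$\mu_e=0\quad\text{whenever } e\in\delta(S)\text{ for some }S\text{ with }f(S)=1,\ \lambda_S>0.\tag{8}$$

Put $g=\mathrm{OPT}-\mathrm{LP}$ and $d^*(S)=|\delta_{F^*}(S)|$. Then

$$g=\sum_{e\in F^*}(c_e+\mu_e-\ell_e)+\sum_{e\notin F^*}\mu_e+\sum_S\lambda_S\big(d^*(S)-f(S)\big),\tag{9}$$

and every term on the right is nonnegative.

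**Definition 5.1.** Let $L=4/\eta$. An *island* is a nonempty set $W$ of at most $L$ vertices such that $G[W]$ is connected, no demand has exactly one end in $W$, and every demand inside $W$ has requirement 1. A set $S$ with $f(S)\ge1$ *belongs* to $W$ if every demand that $S$ separates lies inside $W$.

A set that belongs to an island has $f(S)=1$, and it cannot belong to two disjoint islands. Let $\lambda(W)$ be the sum of $\lambda_S$ over the sets that belong to $W$. Let $\tau(W)$ be the cost of a minimum spanning tree of $G[W]$. The *profit* of $W$ is

$$\rho(W)=2\lambda(W)-\tau(W).$$

**Lemma 5.2.** *Given a family $\mathcal W$ of disjoint islands, one can find in polynomial time a solution of cost at most*

$$2\,\mathrm{OPT}-\sum_{W\in\mathcal W}\rho(W)+2g.$$

**Proof.** Buy a minimum spanning tree of each island. This satisfies the demands inside the islands. Apply Theorem 2.2(1) to the remaining demands in the whole graph $G$.

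Consider the sets with $\lambda_S>0$ that belong to an island of $\mathcal W$. Let $\mathcal S$ consist of those with $d^*(S)=1$. By (9), the others have total dual value at most $g$. Let $F_0$ be the union of the sets $\delta_{F^*}(S)$ over $S\in\mathcal S$. By (8) and dual feasibility,

$$c(F_0)\ge\sum_{e\in F_0}\ell_e\ge\sum_{S\in\mathcal S}\lambda_S\ge\sum_{W\in\mathcal W}\lambda(W)-g.$$

No set $S\in\mathcal S$ separates a remaining demand. A simple path in $F^*$ between the ends of such a demand therefore crosses $\delta(S)$ an even number of times. So it avoids the only edge of $\delta_{F^*}(S)$. Thus $F^*-F_0$ satisfies all the remaining demands, and our total cost is at most

$$\sum_{W\in\mathcal W}\tau(W)+2\big(\mathrm{OPT}-c(F_0)\big).$$

The lemma follows. ∎

Let $\mathcal K$ be the family of vertex sets of those components of $(V,F^*)$ that are trees with at most $L$ vertices.

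**Lemma 5.3.** *The members of $\mathcal K$ are disjoint islands, and $\sum_{K\in\mathcal K}\rho(K)\ge|\mathcal K|-4g$.*

**Proof.** No demand leaves a component of $F^*$, and a tree contains only one path between two vertices. So the members of $\mathcal K$ are islands.

Let $F_1$ be the set of edges of these trees. Each tree has an edge, because every vertex lies in a demand. Hence $c(F_1)\ge|\mathcal K|$.

We claim that every set $S$ with $f(S)\ge1$ satisfies

$$|\delta_{F_1}(S)|\le[\,S\text{ belongs to a member of }\mathcal K\,]+2\big(d^*(S)-f(S)\big),\tag{10}$$

where the bracket is 1 if its condition holds and 0 otherwise. There are three cases.

* Suppose that $f(S)\ge2$. A demand attaining $f(S)$ lies outside the trees, so $F^*-F_1$ has at least $f(S)$ edges in the cut. Thus $|\delta_{F_1}(S)|\le d^*(S)-f(S)$.
* Suppose that $f(S)=1$ and $d^*(S)\ge2$. Then $|\delta_{F_1}(S)|\le d^*(S)\le2(d^*(S)-1)$.
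* Suppose that $f(S)=d^*(S)=1$. If the crossing edge is not in $F_1$, the left side is zero. If it is in the tree on $K$, then $S$ splits no other component of $F^*$, so $S$ belongs to $K$.

Multiply (10) by $\lambda_S$ and sum over $S$. The left side becomes $\sum_{e\in F_1}\ell_e$. Also $c_e\le\ell_e+(c_e+\mu_e-\ell_e)$ for every edge. By (9), we obtain

$$c(F_1)\le\sum_{K\in\mathcal K}\lambda(K)+2g.$$

Since $\sum_K\tau(K)\le c(F_1)$, the total profit is at least $2(c(F_1)-2g)-c(F_1)\ge|\mathcal K|-4g$. ∎

**Algorithm** *Best of Three*

1. Run Jain's algorithm.
2. Run *Raise and Lower* with $T=V$.
3. Go through the islands of positive profit in order of nonincreasing profit, and keep each one that is disjoint from those already kept. Apply Lemma 5.2 to the kept islands.
4. Return the cheapest of the three solutions.

**Theorem 5.4.** *Consider a generalized Steiner network instance with positive edge costs in which every vertex lies in a demand. Algorithm* Best of Three *finds in polynomial time a solution $F$ such that, for every optimal solution $F^*$,*

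$$c(F)\le2\,\mathrm{OPT}-\varepsilon\,c_{\min}|F^*|\le\Big(2-\frac\varepsilon M\Big)\mathrm{OPT},\qquad\varepsilon=2\cdot10^{-12}.$$

**Proof.** The second inequality holds because $\mathrm{OPT}\le Mc_{\min}|F^*|$. For the first, recall that $c_{\min}=1$. Let $x^*$ be the incidence vector of $F^*$, so that $D(x^*)=2|F^*|$.

If $|F^*|\ge n$, then (3) shows that step 2 saves at least $\eta|F^*|/2$. So assume that $|F^*|<n$. It now suffices to save $\varepsilon n$.

Let $q$ be the number of components of $(V,F^*)$ that are trees. Then $|F^*|\ge n-q$. If $q\le\eta n/2$, then by (2) step 2 saves at least $(2\eta n-2q)/4\ge\eta n/4$.

Suppose that $q>\eta n/2$. At most $n/L=\eta n/4$ components have more than $L$ vertices, so $|\mathcal K|\ge\eta n/4$.

Every member of $\mathcal K$ with positive profit meets a kept island of at least the same profit. Every kept island meets at most $L$ members of $\mathcal K$. By Lemma 5.3, the kept islands therefore have total profit at least $(|\mathcal K|-4g)/L$. By Lemma 5.2, the solution of step 3 costs at most

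$$2\,\mathrm{OPT}-|\mathcal K|/L+4g.$$

The solution of step 1 costs at most $2\,\mathrm{LP}=2\,\mathrm{OPT}-2g$. Averaging these two bounds with weights $\frac13$ and $\frac23$ cancels $g$. So one of the two solutions saves at least

$$\frac{|\mathcal K|}{3L}\ge\frac{\eta^2n}{48}>\varepsilon n.\qquad∎$$

## 6. Tight example

Take a cycle on $n\ge3$ vertices. Replace each side by two parallel edges, of costs 1 and $M$, and let $r_{uv}=3$ for all pairs. The vector $x^*$ with value 1 on the cheap edges and $\frac12$ on the others is feasible. It has $c(x^*)=n+Mn/2$ and $D(x^*)=3n$.

An integral solution needs at least three edges on every two sides. So it contains all the edges except possibly one, and $\mathrm{OPT}=n+M(n-1)$. Hence

$$2c(x^*)-\mathrm{OPT}=n+M.$$

Letting $n$ grow shows that the savings in (3) and in Corollary 3.3(1) are optimal up to a constant factor. Moreover, $\mathrm{OPT}/c(x^*)$ tends to $2-2/(M+2)$. Together with Corollary 3.3(2), this shows that the integrality gap of (1) is $2-\Theta(1/M)$ on instances with cost ratio at most $M$ in which every vertex has requirement at least two.

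Theorem 5.4 cannot be stated relative to LP. A cycle with unit costs and $r_{uv}=1$ for all pairs has $\mathrm{LP}=n/2$ and $\mathrm{OPT}=n-1$.

## 7. Implementing the algorithms

Given the separation oracle, one can find in polynomial time both an optimal basic solution and an optimal dual solution of polynomial support [8].

*Raise and Lower* solves one LP, applies Theorem 4.2 at most $|E|$ times, and runs Jain's algorithm once. The projections $P_Y$ are rational matrices of polynomial size. The selection procedure of [14] uses the operator norm only as an upper bound, so it can be run with the bound 1 in exact rational arithmetic.

*Best of Three* also enumerates the vertex sets of size at most $L$. This takes polynomial time, independently of $M$, but the exponent is a very large constant.

## 8. Discussion

A constant factor below 2 for all generalized Steiner network instances remains open. Allowing arbitrarily many Steiner vertices in Theorem 5.4 would already cover all instances with polynomially bounded positive integer costs, since an edge of cost $k$ can be replaced by a path of $k$ unit edges. Removing the dependence on $M$ requires a lower bound stronger than (1), by the first example of Section 6.

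Theorem 3.2 gives a saving once the terminals have average degree $2-2\eta$ or more. The unit cycle shows that no saving proportional to $t$ is possible at average degree 1. We do not know where the threshold lies between these two values.
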